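\documentclass[a4paper,fleqn]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\prob}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\X}{{\bigcirc}}
\newcommand{\F}{\Diamond}
\newcommand{\G}{\Box}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Quantitative $\omega$-Regular Properties\\ Expressible in PCTL and Robust PCTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give decidable characterizations of the $\omega$-regular properties whose probability can be compared to a threshold $0<\lambda<1$ in PCTL (without step bounds) and in robust PCTL. We treat exact and approximate comparison, over finite and over countable Markov chains. In particular, robust PCTL is as expressive as PCTL over finite chains, but strictly more expressive over countable ones.
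\end{abstract}

\section{Introduction}

A typical requirement on a probabilistic system bounds the probability of a linear-time property. For instance, $\prob{\ge .99}{\G(q\rightarrow\F p)}$ asks that, with probability at least $.99$, every request~$q$ is followed by a response~$p$. This is not a formula of PCTL~\cite{pctl}, which allows only a single temporal operator directly below each $\mathcal{P}$ and in return has polynomial-time model-checking. However, syntax is a poor guide to what PCTL can say. Over finite Markov chains, $\prob{\ge .99}{\G\F p}$ is equivalent to a PCTL formula, because nested probabilistic operators can describe bottom strongly connected components~\cite[Chapter~10]{bk}.

Zimmermann~\cite{zimmermann} met this issue when he introduced robust PCTL (rPCTL), which applies the five-valued semantics of Tabuada and Neider~\cite{tn} to PCTL. The intermediate truth values measure how badly an invariant is violated, and they do so by bounding the probabilities of properties like $\F\G p$ and $\F q\vee\G\F p$. Robust CTL is strictly more expressive than CTL~\cite{rctl}, and he asked whether the same is true in the probabilistic setting. This is an instance of a general question: \emph{for which linear-time properties can PCTL bound the probability, and which ones does robustness add?}

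In this work, we answer this question for all $\omega$-regular properties~$L$, hence for all of LTL, and for all rational thresholds~$0<\lambda<1$. As in~\cite{zimmermann}, the logics have no step-bounded operators.

Our main result (Theorem~\ref{thm:exact}) is that it is decidable whether $\prob{\ge\lambda}{L}$ is expressible, and that the answer does not depend on $\lambda$. Once the first letter is fixed, $L$ has to be of the form
\[
\X B \qquad\text{or}\qquad (A\U B)\vee(\G A\wedge T),
\]
where $A$ and $B$ are propositional and $T$ does not depend on finite prefixes. The logic and the class of models only determine which $T$ are allowed.
\begin{itemize}
\item Over finite chains, both logics allow exactly those $T$ that satisfy a decidable algebraic condition, which we call tameness. Most of our technical work goes into this case.
\item Over countable chains, PCTL allows only $T=\mathit{true}$ and $T=\mathit{false}$. Thus, nesting yields nothing beyond next, until, and weak until.
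\item Over countable chains, rPCTL additionally allows the Muller conditions, provided that leaving $A$ always leads to acceptance or always leads to rejection.
\end{itemize}
In particular, robustness adds expressiveness over countable chains, but not over finite ones.

Since exact thresholds are so rarely expressible, we also consider formulas that only have to separate probability at least $\lambda_1$ from probability at most $\lambda_0$, for $0<\lambda_0<\lambda_1<1$. Here we prove a decidable dichotomy (Theorem~\ref{thm:approx}): either PCTL can do this for every such gap, or not even rPCTL can do it for any. The request-response property above is of the second kind. Even over finite chains, no rPCTL formula tells the systems that satisfy it with probability at least $.99$ from those that satisfy it with probability at most $.01$.

\section{Preliminaries}

Fix a finite set~$AP$ of atomic propositions and let $\Sigma=2^{AP}$. We also use subsets of $\Sigma$ as propositional formulas. A discrete-time Markov chain (DTMC) has a set~$S$ of states, rational transition probabilities~$\delta(s,s')$, and a labeling~$\ell\colon S\to\Sigma$. Its graph has an edge from $s$ to $s'$ if $\delta(s,s')>0$, and it is \emph{irreducible} if this graph is strongly connected. We work either over the finite DTMCs or over the countable (finite or infinite) ones, and ``state'' means a state of any DTMC in the class at hand. The \emph{trace} of a path is its sequence of labels, and $\mu_s(L)$ is the probability that a path from $s$ has its trace in $L$. A \emph{lasso state} for an ultimately periodic word~$w$ is a state of a finite DTMC whose only path has trace~$w$.

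\paragraph{Logics.}
PCTL formulas are built from atomic propositions and the constants $\mathit{true}$ and $\mathit{false}$ by Boolean connectives and $\prob{\sim\lambda}{\Psi}$. Here, ${\sim}\in\set{<,\le,=,\ge,>}$, $\lambda\in[0,1]$ is rational, and the path formula~$\Psi$ is $\X\psi$ or $\phi\U\psi$ for PCTL formulas $\phi,\psi$. We have $s\models\prob{\sim\lambda}{\Psi}$ iff $\mu_s(\Psi)\sim\lambda$. The operators $\F$, $\G$, and release are derived as usual. The \emph{depth} of a formula is the nesting depth of $\mathcal{P}$. A state \emph{decides} $\phi\U\psi$ if it satisfies $\psi\vee\neg\phi$. We write $\exists\Psi$ for $\prob{>0}{\Psi}$ if $\Psi$ is a next or until formula, and $\forall\G\phi$ for $\neg\exists\F\neg\phi$. A \emph{graph formula} uses $\mathcal{P}$ only in the form~$\exists$, so its truth depends only on the labeled graph.

rPCTL~\cite{zimmermann} has the same operators, but assigns to a state~$s$ and a formula~$\phi$ a truth value~$V(s,\phi)$ among $1111\succ0111\succ0011\succ0001\succ0000$. The Boolean connectives are functions on truth values. The $k$-th bit of $\prob{\sim\lambda}{\Psi}$ compares with $\lambda$ the probability of a path property, evaluated on the $k$-th bits of the operands.\footnote{For ${\sim}\in\set{<,\le,=}$ these four bits need not be monotone. Our results hold for every way of turning them into a truth value.} For next, eventually, and until, this is the classical property. For $\phi\mathbin{\mathbf{R}}\psi$, the four properties are
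\[
\phi\mathbin{\mathbf{R}}\psi,\qquad \F\phi\vee\F\G\psi,\qquad \F\phi\vee\G\F\psi,\qquad \F(\phi\vee\psi),
\]
and robust always is the case $\phi=\mathit{false}$. A property of states is \emph{rPCTL-definable} if it is a Boolean combination of tests~$V(s,\phi)\succeq t$.

A PCTL formula written with $\neg,\wedge,\X,\U$ and the comparisons $\ge,>$ takes only the values $1111$ and $0000$ in rPCTL, and keeps its meaning. So PCTL-definable properties are rPCTL-definable. Using the third bit of release, so is $\mu_s(\F\phi\vee\G\F\psi)\sim\lambda$ for PCTL formulas $\phi,\psi$. Conversely, let PCTL$^+$ be the two-valued extension of PCTL by the \emph{robust path formulas} $\F\phi\vee\F\G\psi$ and $\F\phi\vee\G\F\psi$. By structural induction, every rPCTL-definable property is PCTL$^+$-definable.

\paragraph{Four basic facts.}
\begin{enumerate}
\item[(F1)] Let $\Psi$ be an until formula or a robust path formula. Then $\mu_s(\Psi)$ equals $0$, $1$, or $\sum_{s'}\delta(s,s')\mu_{s'}(\Psi)$, and the truth values at $s$ of the operands of $\Psi$ determine which expression applies.
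\item[(F2)] In a finite DTMC, almost every path enters a bottom strongly connected component and visits all of its states infinitely often. So, almost surely, $\F\G\psi$ is equivalent to $\F\forall\G\psi$ and $\G\F\psi$ is equivalent to $\F\forall\G\exists\F\psi$ (see~\cite[Chapter~10]{bk}). As $\F$ distributes over $\vee$, PCTL$^+$ translates into PCTL over finite DTMCs.
\item[(F3)] For almost every path $s_0s_1\cdots$ of a countable DTMC, $\mu_{s_n}(\F\psi)$ tends to $1$ if $\psi$ holds infinitely often on the path, and to $0$ otherwise. Indeed, given $s_0\cdots s_n$, this number lies between the conditional probabilities of $\G\F\psi$ and of ``$\psi$ holds at some position $\ge m$'', for every $m\le n$. By L\'evy's zero-one law~\cite{williams}, these converge almost surely to the indicators of the two events.
\item[(F4)] A \emph{margin} of $\phi$ is a rational $\eta\in(0,\frac12)$ such that all thresholds in $\phi$ other than $0$ and $1$ lie in $(\eta,1-\eta)$. Two probabilities are \emph{alike} if they belong to the same set among $\set{0}$, $(0,\eta]$, $[1-\eta,1)$, and $\set{1}$. No comparison in $\phi$ distinguishes alike probabilities.
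\end{enumerate}

\paragraph{Languages.}
We refer to~\cite{pp} for $\omega$-regular languages and finite monoids. Two $\omega$-regular languages are equal if they contain the same ultimately periodic words. An $\omega$-regular $L\subseteq\Sigma^\omega$ has finitely many \emph{residuals} $w^{-1}L=\set{w'\mid ww'\in L}$, which are computable. The languages $\emptyset$ and $\Sigma^\omega$ are \emph{trivial}.

A \emph{tail language} over $A\subseteq\Sigma$ is an $\omega$-regular $T\subseteq A^\omega$ such that $aw\in T$ iff $w\in T$, for all $a\in A$ and $w\in A^\omega$. It is \emph{constant} if it is $\emptyset$ or $A^\omega$. It is \emph{Muller} if membership of $w\in A^\omega$ depends only on the set of letters occurring infinitely often in $w$. For an $\omega$-regular $K$, let
\[
A_K=\set{b\in\Sigma\mid b^{-1}K=K}\qquad\text{and}\qquad T_K=K\cap A_K^\omega .
\]
Then $T_K$ is a tail language over $A_K$, which we call the \emph{core} of $K$.

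\section{Tail Languages}

In this section, we determine which tail languages the logics can recognize in a weak, threshold-free sense. The later sections reduce the general problem to this one. Fix a tail language~$T$ over $A$. A formula \emph{detects} $T$ over a class of DTMCs if, in all DTMCs of the class with labels in $A$, it holds at the states with $\mu_s(T)=1$ and fails at the states with $\mu_s(T)=0$.

One can compute a surjective morphism $\alpha\colon A^*\to M$ onto a finite monoid such that membership in $T$ of a product $w_1w_2\cdots$ of nonempty words depends only on the \emph{values}~$\alpha(w_i)$. By adjoining an identity, we ensure that only the empty word has value~$1$. For $X\subseteq M$, pick an idempotent~$e$ in the minimal ideal of the submonoid generated by $X$. Let $\val(X)=1$ if $e\ne1$ and $w^\omega\in T$ for the words~$w$ of value~$e$, and let $\val(X)=0$ otherwise. Two idempotents of $M$ that are factors of each other can be written as $mm'$ and $m'm$, so they give the same verdict by prefix independence. In particular, $\val(X)$ does not depend on the choice of $e$.

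A walk $v_0\cdots v_k$ in an $A$-labeled graph~$\cH$ \emph{spells} the word $\ell(v_0)\cdots\ell(v_{k-1})$, and its value is the value of that word. Let $U(\cH,h)$ be the monoid of values of closed walks at the vertex~$h$.

\begin{lemma}\label{lem:val}
Let $w_1,w_2,\ldots$ be independent, identically distributed, nonempty random words over $A$, and let $X$ be the set of values they take with positive probability. Then $w_1w_2\cdots\in T$ with probability~$\val(X)$.

In a finite irreducible DTMC~$\cG$ with labels in $A$, we have $\mu_s(T)=\val(U(\cG,h))$ for all states $s$ and $h$. This number depends only on the set of words spelled by the walks of $\cG$.
\end{lemma}

\begin{proof}
Almost surely, some fixed finite sequence of words with value in the minimal ideal occurs infinitely often. By Ramsey's theorem, a suffix of $w_1,w_2,\ldots$ can then be grouped into blocks that all contain this sequence and all have the same idempotent value. This value lies in the minimal ideal, which proves the first claim. For the second claim, apply the first one to the excursions from $h$.

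Finally, let $\cG$ and $\cG'$ spell the same words, and let $e$ and $e'$ be their idempotents. Then $e'$ is the value of a walk of $\cG$, which extends to a closed walk at $h$. So $e'$ is a factor of $e$, and symmetrically $e$ is a factor of $e'$.
\end{proof}

\subsection{Countable DTMCs}

Over countable DTMCs, exactly the Muller conditions can be detected.

\begin{lemma}\label{lem:muller}
\begin{enumerate}
\item If a PCTL$^+$ formula detects $T$ over countable DTMCs, then $T$ is Muller.
\item If $T$ is Muller, then there is a PCTL formula~$\theta$ such that, in every countable DTMC, almost every path with trace in $A^\omega$ satisfies $\F\G\theta$ if its trace is in $T$, and $\F\G\neg\theta$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
For the second claim, write $T$ as a Boolean combination of properties~$\G\F b$ with $b\in A$, replace each by $\prob{>1/2}{\F b}$, and apply (F3).

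For the first claim, assume that $T$ is not Muller. Then there are nonempty words $u,u'$ with the same set of letters such that exactly one of $u^\omega$ and $u'^\omega$ is in $T$. By Lemma~\ref{lem:val}, $T$ has the same probability $c\in\set{0,1}$ in all finite irreducible DTMCs that spell exactly the words over these letters. By symmetry, we may assume that $u^\omega\in T$ iff $c=0$. Let $k=|u|$, and let $\phi$ be a PCTL$^+$ formula with margin~$\eta$.

Consider the DTMC with states $(i,n)\in\mathbb{Z}_k\times\mathbb{N}$, where $(i,n)$ carries the $i$-th letter of $u$. With probability $1-\epsilon_n$ it moves to $(i+1,n+1)$, and with probability~$\epsilon_n$ it jumps to $(j,n+1)$ for a uniformly random~$j$. For $\epsilon_n=\eta/k$, this is the unfolding of a finite DTMC with a complete graph, so $T$ has probability~$c$. For $\epsilon_n=2^{-n}\eta/k$, there are almost surely only finitely many jumps, so $T$ has probability $1-c$.

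We show by induction that the truth of each subformula of $\phi$ at $(i,n)$ depends only on the position~$i$ and is the same in both DTMCs. Hence, $\phi$ does not detect $T$. In both DTMCs, every position is almost surely visited infinitely often. So a robust path formula, or an until formula that no position decides, has probability $0$ or $1$, determined by the positions satisfying its operands. For every other path formula, the outcome is almost surely fixed after finitely many steps. With probability at least $1-\eta$, it is fixed before the first jump, and is then determined by $i$. Whether the other outcome has positive probability depends only on which sequences of positions are possible from $i$. So the probabilities in question are alike, and (F4) applies.
\end{proof}

\subsection{Finite DTMCs}

Over finite DTMCs, more tail languages can be detected. To describe them, write $m\sqsubseteq m'$ if
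\[
\val(Y\cup\set{ym'z})=\val(Y\cup\set{ym'z,\,ymz})\qquad\text{for all $Y\subseteq M$ and $y,z\in M$.}
\]
Intuitively, a walk of value~$m$ is redundant next to one of value~$m'$. This relation is computable, reflexive, and compatible with multiplication. It is also transitive: if $m\sqsubseteq m'\sqsubseteq m''$, then in the presence of $ym''z$ we can add $ym'z$, add $ymz$, and remove $ym'z$ again without changing $\val$. A \emph{downset} is a subset of $M$ that is downward closed under $\sqsubseteq$.

A \emph{tour} of a graph is a nonempty closed walk that visits every vertex and has an idempotent value. We call $T$ \emph{tame} if every finite $A$-labeled graph~$\cH$ satisfies the following condition.
\begin{itemize}
\item[$(\dagger)$] For every tour of $\cH$ at a vertex~$h$, with value~$e$, there is an $f\in U(\cH,h)$ such that $e\sqsubseteq fue$ for all $u\in U(\cH,h)$.
\end{itemize}

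\begin{example}
Let $T$ consist of the words over $\set{a,b,c}$ with infinitely many factors in $c(ab)^+c$. Let $\cH$ be the complete graph, with loops, on two vertices labeled $a$ and $b$. Take a tour spelling a power of $ab$, and $u=\alpha(a)$. For every $f$, Lemma~\ref{lem:val} gives $\val(\set{\alpha(c)fue})=0$ and $\val(\set{\alpha(c)fue,\alpha(c)e})=1$. So $T$ is not tame.
\end{example}

We will show that $T$ can be detected over finite irreducible DTMCs iff it is tame. Both directions use an exit that is placed too far away for a formula to see how it is reached.

Let $\cH$ be a finite irreducible DTMC with a tour $x_0\cdots x_k$ at $h=x_0=x_k$, and let $N\ge1$. A \emph{corridor extension} of length~$N$ is a finite DTMC that contains the states of $\cH$, states $c_0,\ldots,c_{Nk}$, and possibly further states, subject to the following.
\begin{itemize}
\item Each state~$v$ of $\cH$ keeps its label and its transitions, except that half of the probability of moving to $h$ goes to $c_0$ instead. We put $\bar v=v$.
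\item For $i<Nk$, we put $\bar c_i=x_{i\bmod k}$. The state~$c_i$ has the label of $\bar c_i$ and moves into $\cH$ as $\bar c_i$ does in $\cH$, except that half of the probability of moving to $x_{(i\bmod k)+1}$ goes to $c_{i+1}$ instead.
\end{itemize}
The \emph{exit}~$c_{Nk}$ and the further states are unconstrained. The \emph{$j$-deep} states are those of $\cH$ and the $c_i$ with $i<(N-j)k$.

\begin{lemma}\label{lem:corridor}
Fix a corridor extension of length~$N$ and a PCTL formula~$\psi$ of depth at most $j<N$. There is a formula~$\psi'$, obtained from $\psi$ by replacing some subformulas by constants, such that a $j$-deep state~$v$ satisfies $\psi$ in the extension iff $\bar v$ satisfies $\psi'$ in $\cH$. If $\psi=\prob{\sim\lambda}{\Psi}$, then $\mu_v(\Psi)$ depends only on $\bar v$, for $j$-deep~$v$.
\end{lemma}

\begin{proof}
We proceed by induction over $\psi$. Atoms and Boolean connectives are immediate. So is next, as successors of $j$-deep states are $(j-1)$-deep and $v\mapsto\bar v$ maps their transition probabilities to those of $\cH$. Let $\Psi=\psi_1\U\psi_2$, and apply the induction hypothesis with $j-1$ to $\psi_1$ and $\psi_2$.

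First, assume that some state of $\cH$ decides $\psi_1'\U\psi_2'$. A path from a $j$-deep state can leave the $(j-1)$-deep states only after visiting $c_{(N-j)k},\ldots,c_{(N-j+1)k-1}$. These states project onto all of $\cH$, so $\Psi$ is decided before the path leaves. Hence, $\mu_v(\Psi)$ is the probability of $\psi_1'\U\psi_2'$ from $\bar v$ in $\cH$.

Otherwise, no $(j-1)$-deep state decides $\Psi$. Almost every path leaves these states, and it does so by entering $c_{(N-j+1)k}$. Hence, $\mu_v(\Psi)$ is the same for all $j$-deep~$v$, and we let $\psi'$ be a constant.
\end{proof}

\begin{lemma}\label{lem:necessary}
If a PCTL formula~$\phi$ detects $T$ over finite irreducible DTMCs, then $T$ is tame.
\end{lemma}

\begin{proof}
Let $\cH$ be any graph with a tour at $h$ of value~$e$, and let $U=U(\cH,h)$. Call $X\subseteq U\setminus\set{1}$ \emph{dense} if $uU$ meets $X$ for every $u\in U$. We first show that, for all $Y\subseteq M$ and $y,z\in M$, the number $\val(Y\cup yXez)$ is the same for all dense~$X$.

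Give $\cH$ uniform transition probabilities and let $N$ exceed the depth of $\phi$. We define an irreducible corridor extension~$\cC$ of length~$N$ that runs in rounds. In each round, it chooses uniformly among the following options. For each element of $Y\setminus\set{1}$, it may spell a fixed word of that value. Alternatively, it may spell a fixed word of value~$y$, enter $\cH$ at $h$, run until it reaches the exit, and from there spell a fixed word of value~$ez$. By Lemma~\ref{lem:corridor}, the states $h$ and $c_0$ of $\cC$ agree on all subformulas of $\phi$ and on the probabilities of all path formulas in $\phi$.

For a dense~$X$, we modify $\cC$ to a DTMC~$\cC_X$. Each $0$-deep state~$v$ is replaced by pairs~$(v,m)$, where $m$ records the value of the walk since $\cH$ was entered in the current round. Every transition into a pair $(c_0,m)$ with $m\notin X$ is redirected to $(h,m)$. We keep only the states reachable from $(h,1)$. By density, the exit is reachable from each of them, so $\cC_X$ is irreducible. The walks from $(h,1)$ up to the first visit of the exit have exactly the values in $Xe$. By Lemma~\ref{lem:val}, $T$ therefore has probability $\val(Y\cup yXez)$ in $\cC_X$.

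The projection from $\cC_X$ onto $\cC$ preserves labels, and it preserves transition probabilities up to moving probability from $c_0$ to $h$. By induction, it preserves all subformulas of $\phi$. For next, this holds because $h$ and $c_0$ agree. An until formula that no state decides has probability~$0$ in both DTMCs. For any other until formula, pull its probabilities back from $\cC$ to $\cC_X$. As they coincide at $h$ and $c_0$, the result solves the linear equations (F1) in $\cC_X$, and by irreducibility these have a unique solution. So the truth of $\phi$ at $(h,1)$ does not depend on $X$, and neither does $\val(Y\cup yXez)$.

Comparing $X$ with $X\cup\set{e}$, with $ym$ in place of $y$, we obtain for every graph and tour:
\begin{equation}\label{eq:dense}
\text{if $X$ is dense and $mX=\set{m'}$ for some $m,m'\in M$, then $me\sqsubseteq m'e$.}
\end{equation}
We draw two consequences.
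\begin{enumerate}
\item[(a)] Let $w$ be a word with idempotent value~$e'$, let $w_1$ be a nonempty prefix and $w_2$ a nonempty suffix of $w$, and let $\hat g$ be the idempotent power of $g=e'\alpha(w_1w_2)e'$. Then $e'\sqsubseteq\hat g$.

To see this, take a cycle spelling $w^4$. Add an edge from the last letter of $w_1$ in the second copy of $w$ to the first letter of $w_2$ in the third copy. The closed walks at the first vertex have the values $1,e',g,g^2,\ldots$, so $\set{\hat g}$ is dense. Now apply \eqref{eq:dense} with $m=1$.

\item[(b)] If $f$ is in the minimal ideal of $U$ and $u\in U$, then $fe\sqsubseteq fue$.

Indeed, $fU$ is a minimal right ideal, so $fu_0eU=fU$ for all $u_0\in U$. Hence, $\set{u'\in U\setminus\set{1}\mid fu'=fu}$ is dense. Now apply \eqref{eq:dense} with $m=f$.
\end{enumerate}

Next, we show that every walk~$\rho$ of $\cH$ is a subwalk of a tour at $h$ whose value~$e'$ satisfies $e\sqsubseteq e'$. If $\rho$ is a single vertex, the given tour works. Otherwise, let $\rho$ consist of $\rho'$ and a final edge to $v$, and let $x'$ be a tour for $\rho'$, with value~$e'$. Form a closed walk~$x''$ at $h$ by following $x'$ until $\rho'$ is complete, taking the edge to $v$, and following a nonempty final part of $x'$ that starts in $v$. It spells a prefix of $w$ followed by a suffix of $w$, where $w$ is the word spelled by $x'x'$. By (a), a suitable power of $x'x''x'$ is a tour for $\rho$.

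Finally, let $\rho$ be a closed walk at $h$ with value in the minimal ideal of $U$. The value~$f$ of a tour for $\rho$ is in the minimal ideal as well, and $e\sqsubseteq f$. With (b), we get $e=ee\sqsubseteq fe\sqsubseteq fue$ for all $u\in U$.
\end{proof}

For the converse, we show that tameness lets graph formulas evaluate walks. We use one fresh atomic proposition~$\star$ and consider all finite $A$-labeled graphs without dead ends in which some vertices may be marked by $\star$. An \emph{annotation}~$W$ assigns a downset~$W(v)$ to each vertex of each such graph. It is \emph{definable} if, for each downset~$P$, a graph formula expresses $W(v)=P$. A \emph{region}~$R$ is a graph formula, identified with the vertices satisfying it. A walk is \emph{through $R$} if all its vertices, except possibly the last, are in $R$. Define the annotation
\[
W^R(v)=\set{m\in M\mid mu\in W(v')\text{ for every walk through $R$ from $v$ to a vertex $v'$, with value $u$}}.
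\]
We have $W^R\subseteq W$ pointwise, with equality outside $R$, and $(W^R)^R=W^R$. Moreover, $W^R$ grows with $W$ and shrinks as $R$ grows.

\begin{lemma}\label{lem:walks}
Assume $(\dagger)$ for all graphs with at most $|A|\cdot2^{|M|}$ vertices. If $W$ is definable and $R$ is a region, then $W^R$ is definable.
\end{lemma}

\begin{proof}
We use induction on a number~$n$ such that $|W(v)|\le n$ for all $v\in R$. For $n=0$, we have $W^R=W$. So let $n>0$.

Call an annotation~$W'$ \emph{sound} if it is definable and $W^R\subseteq W'\subseteq W$. An \emph{operator}~$\Phi$ maps each sound~$W'$ to a sound $\Phi(W')\subseteq W'$. It \emph{handles} a walk from $v$ to $v'$ with value~$u$ if $\Phi(W')(v)\cdot u\subseteq W'(v')$ for all sound~$W'$. If $\Phi$ handles all walks through $R$, then $\Phi(W)=W^R$ and we are done.

The operator~$\Phi_0$ removes $m$ from $W'(v)$ if $v\in R$ and $m\alpha(\ell(v))\notin W'(v')$ for some successor~$v'$ of $v$. It handles the walks through $R$ that consist of one edge.

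\emph{Step 1: tight regions.} Assume that $R$ is \emph{tight} for $W$, i.e., $W(v)\alpha(\ell(v))\subseteq W(v')$ for all edges from $v$ to $v'$ with $v,v'\in R$. The \emph{colour} of $v\in R$ is $(\ell(v),W(v))$. Let $\cZ$ be the graph on all pairs~$(a,P)$ of a letter and a downset, where $(a,P)$ is labeled by $a$ and has an edge to $(a',P')$ iff $P\alpha(a)\subseteq P'$. By tightness, the colours along a walk inside $R$ form a walk of $\cZ$ with the same value. Let $\cZ[\Gamma]$ be the subgraph induced by a set~$\Gamma$ of colours.

We define a second operator~$\Delta$. It removes $m$ from $W'(v)$ if there are a set~$\Gamma$ of colours, a colour $h\in\Gamma$, and a downset~$P$ such that
\begin{enumerate}
\item[(i)] some walk inside $R$ with colours in $\Gamma$ leads from $v$ to a vertex~$v'$ of colour~$h$ with $W'(v')=P$, and
\item[(ii)] $mu\notin P$ for the value~$u$ of every walk of $\cZ[\Gamma]$ from the colour of $v$ to $h$.
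\end{enumerate}
Condition (i) is expressed by an existential until, and (ii) depends on $v$ only through its colour. So $\Delta(W')$ is definable. Its values are downsets, since (ii) is upward closed in $m$. It is sound, since for $m\in W^R(v)$ the walk in (i) refutes (ii).

Now we apply Simon's factorization forest theorem~\cite{simon}. It states that for every morphism from nonempty words to a finite semigroup there is a computable~$D$ such that every word has a factorization tree of height at most $D$. In such a tree, the leaves are the letters, and each inner node has either two children or more than two children that all have the same idempotent image. We map a nonempty word of colours to its value, its set of colours, and its first colour. The \emph{height} of a nonempty walk through $R$ is the least height of a tree for its sequence of colours, omitting the last vertex.

It suffices to construct operators~$\Phi_d$ that handle all walks of height at most $d$. We already have $\Phi_0$. Given $\Phi_d$ and a sound~$W'$, let
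\[
W_1=\Phi_d(W'),\qquad W_2=\Delta(W_1),\qquad R'=\set{v\in R\mid |W_2(v)|<n},\qquad W_3=W_2^{R'},
\]
and put $\Phi_{d+1}(W')=\Phi_d(W_1)\cap W_3$. The annotation~$W_3$ is definable by the induction hypothesis for $n-1$, and it is sound because $W_3\supseteq(W^R)^R=W^R$. The term $\Phi_d(W_1)$ takes care of the walks of height at most $d$ and of concatenations of two of them.

It remains to consider a walk $\pi_1\cdots\pi_r$ with $r>2$, whose pieces have height at most $d$, the same idempotent value~$e$, the same set~$\Gamma$ of colours, and the same first colour~$h$. Let it start in $v$, and let $\pi_r$ lead from $v'$ to $v''$. The colours of $\pi_1$ form a tour of $\cZ[\Gamma]$ at $h$. Let $f$ be given by $(\dagger)$, and let $U=U(\cZ[\Gamma],h)$.

Towards a contradiction, let $m\in W_3(v)$ with $me\notin W'(v'')$. As $W'(v'')$ is a downset, $mfue\notin W'(v'')$ for all $u\in U$. Since $\Phi_d$ handles $\pi_r$, this yields
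\begin{equation}\label{eq:killed}
mfu\notin W_1(v')\qquad\text{for all }u\in U.
\end{equation}
Consider an initial part of $\pi_1\cdots\pi_{r-1}$, with value~$t$ and last vertex~$w$. We have $m\in W(v)$, and $ft$ is the value of a walk of $\cZ$ from $h$ to the colour of $w$. Hence, $mft\in W(w)$. On the other hand, $mft\notin W_2(w)$: with $\Gamma$, $h$, and $P=W_1(v')$, condition (i) is witnessed by the rest of $\pi_1\cdots\pi_{r-1}$, and (ii) follows from \eqref{eq:killed}. So $|W_2(w)|<n$.

Thus, $\pi_1\cdots\pi_{r-1}$ is a walk through $R'$, and $m\in W_3(v)$ implies $me\in W_2(v')\subseteq W_1(v')$. But then $me=mee\in W'(v'')$, a contradiction.

\emph{Step 2: arbitrary regions.} We construct sound annotations~$W_i$ and regions $R_i\subseteq R$ such that $R_i$ is tight for $W_i$ and $|W_i(v)|\le n-i$ for all $v\in R\setminus R_i$. We start with $W_0=W$ and $R_0=\emptyset$.

Given $W_i$ and $R_i$, the annotation $W'=W_i^{R_i}$ is definable by Step~1, and it is sound. Let $W_{i+1}=\Phi_0(W')$ and $R_{i+1}=\set{v\in R\mid W_{i+1}(v)=W'(v)}$. Then $R_{i+1}$ contains $R_i$ and is tight for $W_{i+1}$, while every other vertex of $R$ has lost an element. Eventually $R_{n+1}=R$, so $W^R=W_{n+1}^R$ is definable by Step~1.
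\end{proof}

\begin{theorem}\label{thm:tame}
The following are equivalent for a tail language~$T$.
\begin{enumerate}
\item A PCTL formula detects $T$ over finite irreducible DTMCs.
\item $T$ is tame.
\item Condition $(\dagger)$ holds for all graphs with at most $|A|\cdot2^{|M|}$ vertices.
\end{enumerate}
In particular, tameness is decidable and does not depend on $\alpha$.
\end{theorem}

\begin{proof}
The third statement is decidable, as the values of the closed walks and of the tours of a given graph are computable. By Lemma~\ref{lem:necessary}, it remains to show that the third statement implies the first.

For a downset~$P$, apply Lemma~\ref{lem:walks} to $R=\neg\star$ and the annotation~$W$ that is $P$ on marked vertices and $M$ elsewhere. The condition $1\in W^R(v)$ yields a graph formula~$\chi_P$ that says: every walk from $v$ that ends at its first marked vertex has its value in $P$. Let $\Theta$ be the finite set consisting of $AP$ and of all $\star$-free formulas obtained from subformulas of the $\chi_P$ by replacing subformulas by constants.

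Let $\cG$ be a finite irreducible DTMC with labels in $A$. The \emph{type} of a state is the set of formulas in $\Theta$ that it satisfies. The \emph{type graph} of $\cG$ is the quotient of its graph by equality of types. The truth values of the formulas $\exists\F(\tau\wedge\exists\X\tau')$ at any one state, where $\tau$ and $\tau'$ describe types, determine the type graph. As there are finitely many type graphs, it suffices to show that the type graph determines the probability of $T$.

Let $\cG'$ be the graph on the states of $\cG$ that has an edge between two states whenever the type graph has one between their types. It contains the graph of $\cG$ and spells the same words as the type graph. Fix a tour of $\cG$ at some state~$h$, with value~$e$, and let $U=U(\cG,h)$ and $U'=U(\cG',h)$. By Lemma~\ref{lem:val}, we only need to show $\val(U)=\val(U')$.

Let $P$ be the downward closure of $Ue$. Let $\cC$ be the corridor extension of $\cG$, of length larger than the depth of $\chi_P$, without further states and with an absorbing exit that is the only marked state. Every walk from $h$ up to the first visit of the exit has its value in $Ue$, so $h$ satisfies $\chi_P$ in $\cC$. By Lemma~\ref{lem:corridor}, states of $\cG$ of the same type agree in $\cC$ on all subformulas of $\chi_P$.

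Now add the edges of $\cG'$ to $\cC$. We claim that no subformula of $\chi_P$ changes its truth value at any state. For each new edge from $v$ to $w$, there is an old edge from $v_1$ to $w_1$ such that $v$ agrees with $v_1$ and $w$ agrees with $w_1$. So, in $\cC$, if $w$ satisfies $\psi$ for a subformula $\exists\X\psi$, then $v$ already satisfies $\exists\X\psi$. Likewise, if $w$ satisfies a subformula $\exists(\psi_1\U\psi_2)$ and $v$ satisfies $\psi_1$, then $v$ already satisfies $\exists(\psi_1\U\psi_2)$. The claim follows by induction over the subformulas.

Hence, $h$ satisfies $\chi_P$ in the enlarged graph. There, every element of $U'e$ is the value of a walk from $h$ to the exit: follow a closed walk of $\cG'$, then the tour with its last edge redirected to $c_0$, and then the corridor. So $Ue\subseteq U'e\subseteq P$. Adding the elements of $U'e$ to $Ue$ one at a time, the definition of $\sqsubseteq$ yields $\val(Ue)=\val(U'e)$. Finally, $Ue$ is a subsemigroup of $U$ that meets the minimal ideal of $U$, so $\val(Ue)=\val(U)$. In the same way, $\val(U'e)=\val(U')$.
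\end{proof}

\begin{corollary}\label{cor:tame}
If $T$ is tame, then there is a PCTL formula~$\xi$ such that, in every finite DTMC, almost every path satisfies $A\U\xi$ iff its trace is in $T$.
\end{corollary}

\begin{proof}
Let $\theta$ detect $T$ over finite irreducible DTMCs, and let $\xi=\forall\G(A\wedge\theta)$. Almost every path enters a bottom component and visits all of its states. Such a path satisfies $A\U\xi$ iff its trace is in $A^\omega$ and $\theta$ holds in that component. By Lemma~\ref{lem:val}, this is almost surely equivalent to the trace being in $T$.
\end{proof}

\section{Exact Thresholds}

In this section, we characterize the definable probability bounds. Fix an $\omega$-regular $L\subseteq\Sigma^\omega$, a rational $\lambda\in(0,1)$, and ${\sim}\in\set{<,\le,\ge,>}$. We write $\prob{\sim\lambda}{L}$ for the property $\mu_s(L)\sim\lambda$.

A letter~$a$ is \emph{critical} if $a^{-1}L$ is not of the form $B\Sigma^\omega$ with $B\subseteq\Sigma$. In that case, we also call $K=a^{-1}L$ a \emph{critical residual}. We say that $L$ is \emph{simple} if, for every critical letter~$a$ and $K=a^{-1}L$, we have $a\in A_K$ and $b^{-1}K$ is trivial for all $b\notin A_K$. Then $\Sigma$ is partitioned into $A_K$, $B_K=\set{b\mid b^{-1}K=\Sigma^\omega}$, and $C_K=\set{b\mid b^{-1}K=\emptyset}$, and
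\[
K=A_K^*B_K\Sigma^\omega\cup T_K .
\]

The key observation is geometric. As a condition on the outgoing probabilities of one state, $\prob{\sim\lambda}{L}$ is a half-space, and a formula is a Boolean combination of finitely many half-spaces. If the two agree, then one of the latter has the same boundary as the former. This forces a single path formula to compute the probability exactly.

\begin{lemma}\label{lem:rigid}
Let a PCTL$^+$ formula~$\phi$ define $\prob{\sim\lambda}{L}$ over finite or over countable DTMCs. Then $L$ is simple. Moreover, for every critical residual~$K$, there are an until formula or robust path formula~$\Psi$ occurring in $\phi$ and a $K'\in\set{K,\Sigma^\omega\setminus K}$ such that $\mu_s(\Psi)=\mu_s(K')$ for all states~$s$.
\end{lemma}

\begin{proof}
Let $K=a^{-1}L$ be critical. It is not trivial, so there are lasso states $t_0,t_1$ with $\mu_{t_i}(K)=i$. Enumerate the probabilistic subformulas of $\phi$ as $\prob{\sim_j\lambda_j}{\Psi_j}$. If $\Psi_j=\X\psi$, let $g_j(s)\in\set{0,1}$ be the truth value of $\psi$ at $s$. Otherwise, let $g_j(s)=\mu_s(\Psi_j)$. Call $j$ \emph{aligned} if there is a $\gamma\neq0$ with
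\[
g_j(s)-\lambda_j=\gamma\,(\mu_s(K)-\lambda)\qquad\text{for all states }s.
\]
The state~$t_1$ determines $\gamma$, so non-alignment is witnessed by $t_1$ and at most one more state. Let $s_1,\ldots,s_k$ consist of $t_0$, $t_1$, and witnesses for all non-aligned~$j$. Define linear forms on $\mathbb{R}^k$ by
\[
\Lambda(x)=\sum\nolimits_i x_i(\mu_{s_i}(K)-\lambda)\qquad\text{and}\qquad\Lambda_j(x)=\sum\nolimits_i x_i(g_j(s_i)-\lambda_j).
\]
For non-aligned~$j$, the form~$\Lambda_j$ is not a nonzero multiple of $\Lambda$. So it is either zero or vanishes only on a proper subspace of $\ker\Lambda$. As $0<\lambda<1$, the hyperplane $\ker\Lambda$ meets the open positive orthant. Pick a point of this intersection outside those finitely many proper subspaces. By perturbing and rescaling it, we obtain positive rational distributions $x^+$ and $x^-$ with $\Lambda(x^+)>0>\Lambda(x^-)$, on which every non-aligned~$\Lambda_j$ has the same sign.

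Let $r^\pm$ be a fresh state with label~$a$ that moves to $s_i$ with probability~$x_i^\pm$. Then $\mu_{r^\pm}(L)-\lambda=\Lambda(x^\pm)$, so $\phi$ distinguishes $r^+$ from $r^-$. A minimal subformula that does so is probabilistic, say with index~$j$, and its operands agree at $r^+$ and $r^-$. By (F1) or by the semantics of next, we must have $\mu_{r^\pm}(\Psi_j)=\sum_ix_i^\pm g_j(s_i)$, since the two probabilities differ. So the signs of $\Lambda_j(x^+)$ and $\Lambda_j(x^-)$ differ, and $j$ is aligned.

At lasso states, $g_j$ takes values in $\set{0,1}$. Hence, $\gamma=g_j(t_1)-g_j(t_0)=\pm1$. It follows that $g_j(s)=\mu_s(K')$ for all $s$, where $K'$ is $K$ or its complement.

As $K$ is critical, some $b^{-1}K$ is nontrivial. A state labeled $b$ that branches uniformly to two suitable lasso states gives $K'$ probability~$\frac12$. So $g_j$ is not $\set{0,1}$-valued, and $\Psi=\Psi_j$ is not a next formula. This proves the second claim. Furthermore, $\mu_{r^+}(K')=\mu_{r^+}(\Psi)=\sum_ix_i^+\mu_{s_i}(K')$ lies in $(0,1)$, so $a^{-1}K$ is nontrivial.

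It remains to show that $b^{-1}K=K$ whenever $b^{-1}K$ is nontrivial. Take lasso states $q_1$, $q_2$, and $q_3$ for a word in $b^{-1}K'$, a word outside $b^{-1}K'$, and an arbitrary ultimately periodic word~$w$. Let $r$ be a fresh state with label~$b$ that moves to them according to a positive rational distribution~$x$. Then $\mu_r(\Psi)=\mu_r(K')\in(0,1)$, so (F1) yields
\[
\sum\nolimits_ix_i\,\mu_{q_i}(b^{-1}K')=\mu_r(K')=\mu_r(\Psi)=\sum\nolimits_ix_i\,\mu_{q_i}(\Psi)=\sum\nolimits_ix_i\,\mu_{q_i}(K').
\]
This holds for all such $x$, so the coefficients agree. Thus, $w\in b^{-1}K'$ iff $w\in K'$. As $w$ was arbitrary, $b^{-1}K'=K'$, and hence $b^{-1}K=K$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $L$ be $\omega$-regular, let $\lambda\in(0,1)$ be rational, and let ${\sim}\in\set{<,\le,\ge,>}$.
\begin{enumerate}
\item Over finite DTMCs, $\prob{\sim\lambda}{L}$ is PCTL-definable iff it is rPCTL-definable iff $L$ is simple and $T_K$ is tame for every critical residual~$K$.
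\item Over countable DTMCs, it is PCTL-definable iff $L$ is simple and $T_K$ is constant for every critical residual~$K$.
\item Over countable DTMCs, it is rPCTL-definable iff $L$ is simple and, for every critical residual~$K$, either $T_K$ is constant, or $T_K$ is Muller and one of $B_K$ and $C_K$ is empty.
\end{enumerate}
All three conditions are decidable, given a B\"uchi automaton or an LTL formula for $L$.
\end{theorem}

\begin{proof}
We begin with necessity. By Lemma~\ref{lem:rigid}, $L$ is simple. Let $K$ be a critical residual, with $\Psi$ and $K'$ as in that lemma. In DTMCs with labels in $A_K$, we have $\mu_s(K)=\mu_s(T_K)$. So $\prob{\ge1}{\Psi}$ or its negation detects $T_K$. Over finite DTMCs, $T_K$ is therefore tame by (F2) and Theorem~\ref{thm:tame}. Over countable DTMCs, it is Muller by Lemma~\ref{lem:muller}.

Now consider countable DTMCs and assume that $T_K$ is not constant. Pick $w_1\in T_K$ and $w_0\in A_K^\omega\setminus T_K$. Take the DTMC with states $(i,n)\in\set{0,1}\times\mathbb{N}$, where $(i,n)$ carries the $n$-th letter of $w_i$. It moves to $(1-i,n+1)$ with probability~$2^{-n-1}$, and to $(i,n+1)$ otherwise. From every state, each of the two rows is eventually followed forever with positive probability. So $0<\mu_s(\Psi)<1$ at all of its states. This is impossible if $\Psi=\psi_1\U\psi_2$: no state could satisfy $\psi_2$, so the probability would be~$0$.

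Hence, $\Psi$ is a robust path formula, which settles necessity for PCTL. For rPCTL, let $t$ be a state with $\mu_t(K')=1$, and let $r$ be a fresh state with any label~$b$ that moves to $t$. Since $\Psi$ is robust, $\mu_r(K')=\mu_r(\Psi)\ge\mu_t(\Psi)=1$. So $b^{-1}K'\ne\emptyset$ for all $b$, i.e., $B_K$ or $C_K$ is empty.

For sufficiency, we distinguish cases by the label~$a$ of the state~$s$. If $a^{-1}L=B\Sigma^\omega$, then $\mu_s(L)=\mu_s(\X B)$. Otherwise, let $K=a^{-1}L$. As $a\in A_K$, we have $\mu_s(L)=\mu_s(K)$, and this probability equals
\begin{itemize}
\item $\mu_s(A_K\U B_K)$ if $T_K=\emptyset$, and $1-\mu_s(A_K\U C_K)$ if $T_K=A_K^\omega$;
\item $\mu_s(A_K\U(B_K\vee\xi))$ if the DTMC is finite and $T_K$ is tame, with $\xi$ from Corollary~\ref{cor:tame};
\item $\mu_s(\F B_K\vee\G\F\theta)$ if $T_K$ is Muller and $C_K=\emptyset$, with $\theta$ from Lemma~\ref{lem:muller};
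\item $1-\mu_s(\F C_K\vee\G\F\neg\theta)$ if $T_K$ is Muller and $B_K=\emptyset$.
\end{itemize}
In each case, the comparison with $\lambda$ is definable in the respective logic.

Finally, tameness is decidable by Theorem~\ref{thm:tame}. All other conditions amount to finitely many equality tests between $\omega$-regular languages.
\end{proof}

We can now answer Zimmermann's question. The finite half needs only the textbook fact~(F2). For the countable half, note that the core of $\G\F p$ is not constant.

\begin{corollary}
Over finite DTMCs, rPCTL and PCTL are equally expressive. Over countable DTMCs, rPCTL is strictly more expressive: for $p\in AP$ and rational $0<\lambda<1$, no PCTL formula is equivalent to the test $V(s,\prob{\ge\lambda}{\G p})\succeq0011$.
\end{corollary}

\begin{example}
The properties $\X\X p$, $\X\F p$, and $\F p\wedge\F q$ are not simple. So neither logic can compare their probability with any $\lambda\in(0,1)$, even over finite DTMCs. The tail language $\G\F(p\wedge\X p)$ is tame, as $\exists\F(p\wedge\exists\X p)$ detects it over finite irreducible DTMCs, but it is not Muller. So its probability bounds are PCTL-definable over finite DTMCs, but not even rPCTL-definable over countable ones.
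\end{example}

\section{Approximate Thresholds}

In this section, we allow a formula to err close to the threshold. For $0<\lambda_0<\lambda_1<1$, a property of states \emph{separates $L$ at $(\lambda_0,\lambda_1)$} if it holds whenever $\mu_s(L)\ge\lambda_1$ and fails whenever $\mu_s(L)\le\lambda_0$. We call $L$ \emph{ordered} if no two distinct residuals of $L$ are residuals of each other. Equivalently, the automaton of residuals has no cycles other than self-loops.

\begin{theorem}\label{thm:approx}
Let $L$ be $\omega$-regular. Over finite DTMCs, the following are equivalent and decidable.
\begin{enumerate}
\item For all $0<\lambda_0<\lambda_1<1$, a PCTL formula separates $L$ at $(\lambda_0,\lambda_1)$.
\item For some $0<\lambda_0<\lambda_1<1$, an rPCTL-definable property separates $L$ at $(\lambda_0,\lambda_1)$.
\item $L$ is ordered and the core of every residual of $L$ is tame.
\end{enumerate}
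The same holds over countable DTMCs, with ``Muller'' in place of ``tame''.
\end{theorem}

\begin{proof}
The third statement is decidable as before, and the first one implies the second one.

Assume the second statement, and let the PCTL$^+$ formula~$\phi$ separate $L$. Let $K=w^{-1}L$. For a state~$s$, let $ws$ be the first state of a fresh deterministic path that spells $w$ and then enters $s$. By (F1) and induction over $w$ and $\phi$, the truth values at $s$ of the subformulas of $\phi$ determine those at $ws$. So a Boolean combination~$\phi_w$ of these subformulas holds at $s$ iff $\phi$ holds at $ws$. As $\mu_{ws}(L)=\mu_s(K)$, the formula~$\phi_w$ detects $T_K$. Hence, $T_K$ is tame by (F2) and Theorem~\ref{thm:tame}, respectively Muller by Lemma~\ref{lem:muller}.

To show that $L$ is ordered, we only use finite DTMCs. So we may assume that $\phi$ is a PCTL formula, with margin~$\eta$. Suppose that $K=w^{-1}L$ satisfies $u^{-1}K\ne K$ and $(uu')^{-1}K=K$. Let $t$ be a lasso state for a word in exactly one of $K$ and $u^{-1}K$. Consider the DTMC that spells $w$ and then enters a cycle spelling $uu'$. It leaves the cycle for $t$ with probability~$\epsilon$ after the last letter of $u$, and with probability~$\epsilon'$ after the last letter of $u'$, where $0<\epsilon,\epsilon'\le\eta/2$. One of the two exits yields traces in $L$ and the other one yields traces outside $L$. By varying $\epsilon/\epsilon'$, we can therefore make the probability of $L$ smaller than $\lambda_0$ or larger than $\lambda_1$.

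However, the truth of the subformulas of $\phi$ does not depend on $\epsilon$ and $\epsilon'$ at any state. This is clear on the lasso, and follows by induction at the other states. If no state of the cycle decides an until formula, then almost all paths from a given state have the same outcome, which is independent of the parameters. Every other path formula is settled on the path that takes no exit, after passing each exit at most once. So its probability is within $\eta$ of the outcome on that path. Whether it is exactly $0$ or $1$ depends only on the graph, as the DTMC is finite. So (F4) applies. This contradicts the choice of $\phi$, and the third statement follows.

Now assume the third statement. A \emph{step function} is a finite linear combination of indicator functions of PCTL formulas. A function on states is \emph{approximable} if it is a uniform limit of step functions. It suffices to show that $s\mapsto\mu_s(L)$ is approximable: if a step function~$g$ is within $(\lambda_1-\lambda_0)/3$ of it, then $g>(\lambda_0+\lambda_1)/2$ is a Boolean combination of PCTL formulas that separates $L$.

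For a PCTL path formula~$\Psi$, the function $s\mapsto\mu_s(\Psi)$ is within $1/n$ of the average of the indicators of $\prob{\ge i/n}{\Psi}$ for $1\le i\le n$. So it is approximable. For a bounded function~$g$, let $(E_bg)(s)$ be $\sum_{s'}\delta(s,s')g(s')$ if $\ell(s)=b$, and $0$ otherwise. Let $(F_Ag)(s)$ be the expected value of $g$ at the first state with a label outside $A$ on a path from $s$, where paths without such a state contribute~$0$. Both maps are linear and do not increase the supremum norm. They send the indicator of $\psi$ to $\mu_s(\X\psi)$ restricted to the label~$b$, respectively to $\mu_s(A\U(\neg A\wedge\psi))$. Hence, they preserve approximability.

For a residual~$K$ of $L$, write $g_K(s)=\mu_s(K)$ and $A=A_K$. By the Markov property,
\[
g_K(s)=\mu_s(T_K)+\sum\nolimits_{b\notin A}(F_AE_b\,g_{b^{-1}K})(s).
\]
As $L$ is ordered, each $b^{-1}K$ with $b\notin A$ has fewer residuals than $K$. By induction, it only remains to approximate $\mu_s(T_K)$. Over finite DTMCs, it equals $\mu_s(A\U\xi)$ by Corollary~\ref{cor:tame}.

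Over countable DTMCs, take $\theta$ from Lemma~\ref{lem:muller}, and let $\xi_\epsilon=\prob{>1-\epsilon}{\G(A\wedge\theta)}$ for rational $\epsilon\in(0,1)$. By (F3) applied to $\neg(A\wedge\theta)$, almost every path with trace in $T_K$ satisfies $A\U\xi_\epsilon$. Conversely, a path that reaches $\xi_\epsilon$ through $A$ continues with $\G(A\wedge\theta)$ with probability more than $1-\epsilon$, and then its trace is almost surely in $T_K$. So $\mu_s(A\U\xi_\epsilon)$ is within $\epsilon$ of $\mu_s(T_K)$.
\end{proof}

\begin{example}
The property $\F p\wedge\F q$ is ordered and has constant cores, so PCTL approximates its probability arbitrarily well. The same is true of $\G\F p$, even over countable DTMCs. In contrast, $\G(q\rightarrow\F p)$ has two residuals, depending on whether a request is pending, and each is a residual of the other. So no rPCTL-definable property separates it at any $(\lambda_0,\lambda_1)$.
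\end{example}

Together, Theorems~\ref{thm:exact} and~\ref{thm:approx} explain what robustness contributes over countable DTMCs. Among the tail languages over $\Sigma$, rPCTL expresses exact bounds for precisely those whose probability PCTL can approximate, namely the Muller conditions.

\section{Related Work}

Our starting point is the question in~\cite{zimmermann}. The closest earlier results that we know of concern individual properties. Baier and Katoen~\cite[Chapter~10]{bk} present the PCTL definitions of repeated reachability and persistence over finite DTMCs, and Corollary~\ref{cor:tame} uses their argument. Liu et al.~\cite{liu} separate PCTL from a probabilistic $\mu$-calculus in both directions, and Chatterjee et al.~\cite{chatterjee} compare qualitative logics over Markov decision processes. That finite and countable models differ for PCTL is known from the satisfiability problem~\cite{brazdil}. We are not aware of an earlier characterization of the probability bounds that PCTL can express or approximate.

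Without probabilities, the overlap of linear and branching time has a long history. Clarke and Draghicescu~\cite{cd} characterized the CTL$^*$ formulas that are expressible in LTL. Maidl~\cite{maidl} characterized the common fragment of LTL and universal CTL, and Boja\'nczyk~\cite{bojanczyk} showed it to be decidable. Recently, Benerecetti et al.~\cite{benerecetti} decided the common fragment of LTL and CTL with past. These results do not cover quantitative thresholds.

The proof of Theorem~\ref{thm:tame} adapts several classical ideas. Hiding a difference behind a long sequence of similar states goes back at least to Emerson and Halpern~\cite{eh}. Adding edges between states of the same type is a filtration in the sense of Fischer and Ladner~\cite{fl}. Using factorization forests to replace an idempotent factor by a condition on its alphabet follows Pin and Weil~\cite{pw}, and the induction over the size of the annotations is inspired by the holonomy decomposition~\cite{eilenberg}.

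\section{Conclusion}

We have given decidable characterizations of the $\omega$-regular properties whose probability PCTL and rPCTL can compare, exactly or approximately, with a threshold strictly between $0$ and $1$. Robustness makes a difference in only one of the four settings, namely for exact thresholds over countable DTMCs.

Our results do not cover the thresholds $0$ and $1$, where the geometric argument of Lemma~\ref{lem:rigid} does not apply, nor the step-bounded until of~\cite{pctl}. Also, our test for tameness enumerates graphs of exponential size in the monoid, and we have not tried to optimize it. The exact complexity of the problem over finite DTMCs and the size of the smallest defining formulas remain to be determined.

\end{document}
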